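# A Short Proof of the Learning Bound for the Generator of a Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostic, Lounici, Halconruy, Devergne and Pontil bounded the operator norm error of a reduced rank kernel estimator of the resolvent of a diffusion generator. We give a short, elementary proof of their theorem in both regularity regimes. One deterministic inequality controls the estimator and its singular values together, and one variance computation controls every random term. The proof needs no perturbation theory for spectral projectors and no Bernstein inequality. It also removes the spectral gap assumption: the bound holds for all ranks on a single event, with a constant independent of the rank.

## 1 Introduction

The slow behavior of a reversible stochastic differential equation, including its relaxation times and metastable states, is encoded in the spectrum of its infinitesimal generator. Since this operator is unbounded, Kostic et al. [1] proposed to learn its resolvent, by reduced rank regression (RRR) in a norm defined by the energy of the process. Their main result [1, Theorem 2] says that the error of RRR exceeds the best possible rank-$r$ error by at most a nonparametric rate. Their eigenvalue estimates are derived from it.

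The proof in [1, Appendix E] runs through about a dozen propositions. It compares RRR with a population estimator of the same rank, which requires comparing two singular subspaces. This in turn calls for a spectral gap, a projector perturbation theorem, and a second-order expansion of an empirical Gram operator. We show that the comparison can be avoided.

**Related work.** The argument of [1] adapts the analysis of Koopman operator regression in [2], which also rests on projector perturbation and two Bernstein inequalities. Later work treats other estimators, based on trajectories [3] or learned features [4]. We know of no other proof of the theorem considered here.

Several of our ingredients are standard. Whitening and the effective dimension come from the theory of kernel ridge regression [5, 6]. The estimates in our Lemma 1 and Proposition 1 already appear in [1], and we reprove them in a few lines. That the error of a truncated SVD is stable without a gap is well known in numerical linear algebra [7, 8]. This fact does not apply directly to RRR, which truncates in the empirical energy norm but is evaluated in the population one. Proposition 2 bridges the two norms without loss in the rate. Lemma 2 uses Hoeffding's orthogonal decomposition of a quadratic statistic [9].

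**Contributions.** This note provides: **1)** a deterministic reduction of the RRR error to three sample averages, none of which involves the rank; **2)** a bound on all three by Markov's inequality alone; **3)** as a consequence, the theorem of [1] without a spectral gap and uniformly in the rank.

## 2 Background and the problem

**Generator and energy.** Let $L\preceq0$ be the self-adjoint generator on $\mathcal L^2_\pi$ of a diffusion on $\mathcal X\subset\mathbb R^d$ with invariant law $\pi$. Its Dirichlet form is $\mathbb E_\pi\|s^\top\nabla f\|^2$, where $s\colon\mathcal X\to\mathbb R^{d\times p}$ is known. Fix $\mu>0$. The energy space $\mathcal W$ is the domain of the form, with norm
$$\|f\|_{\mathcal W}^2=\mathbb E_{x\sim\pi}\big[\mu f(x)^2+\|s(x)^\top\nabla f(x)\|^2\big].$$
The resolvent $R=(\mu I-L)^{-1}$ satisfies $\langle f,Rg\rangle_{\mathcal W}=\langle f,g\rangle_{\mathcal L^2_\pi}$.

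**Learning in an RKHS.** Let $\mathcal H\subset\mathcal W$ be the separable reproducing kernel Hilbert space of a $\mathcal C^2$ kernel, with injections $S\colon\mathcal H\to\mathcal L^2_\pi$ and $Z\colon\mathcal H\to\mathcal W$. The target and the error of an operator $G$ on $\mathcal H$ are
$$A=RZ,\qquad \mathcal E(G)=\|A-ZG\|_{\mathcal H\to\mathcal W}.$$
Define $\Phi_x\colon\mathcal H\to\mathbb R^{1+p}$ by $\Phi_xh=(\sqrt\mu\,h(x),\,s(x)^\top\nabla h(x))$, and let $J$ be the orthogonal projector onto the first coordinate of $\mathbb R^{1+p}$. The two covariances are
$$W=Z^*Z=\mathbb E[\Phi_x^*\Phi_x],\qquad C=S^*S=\mu^{-1}\mathbb E[\Phi_x^*J\Phi_x].$$
The identity for $R$ gives $Z^*A=C$ and $A^*A=S^*RS$. Thus $\lambda_j^\star:=\lambda_j(S^*RS)$ equals $\sigma_j(A)^2$.

Finally, let $P_{\mathcal H}$ be the orthogonal projector of $\mathcal W$ onto the closure of $\operatorname{Im}Z$. The irreducible error is $\rho=\|(I-P_{\mathcal H})A\|$. It vanishes when $\mathcal H$ is dense in $\mathcal W$.

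## 3 Empirical risk minimization

Given i.i.d. samples $x_1,\dots,x_n\sim\pi$, let $\widehat W$ and $\widehat C$ be the sample averages corresponding to $W$ and $C$. For $\gamma>0$ set
$$W_\gamma=W+\mu\gamma I,\quad \widehat W_\gamma=\widehat W+\mu\gamma I,\quad B=W_\gamma^{-1/2}C,\quad \widehat B=\widehat W_\gamma^{-1/2}\widehat C.$$
Write $\widehat\sigma_j=\sigma_j(\widehat B)$. Let $\widehat P_r$ be the orthogonal projector onto $r$ leading right singular vectors of $\widehat B$, with ties broken arbitrarily. The RRR estimator of [1] is
$$\widehat G^r=\widehat W_\gamma^{-1/2}[\![\widehat B]\!]_r=\widehat W_\gamma^{-1}\widehat C\,\widehat P_r,$$
where $[\![\cdot]\!]_r$ denotes the truncated SVD.

## 4 Learning bounds

Let $(w_j,h_j)$ be the positive eigenvalues of $W$, in nonincreasing order, and their orthonormal eigenvectors. We work under the four assumptions of [1].

- **(BK)** *Boundedness.* $\|\Phi_x\|_{\rm HS}^2\le c_{\mathcal W}$ for $\pi$-a.e. $x$.
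- **(RC)** *Regularity.* $C^2\preceq c_\alpha^2W^{1+\alpha}$, with $\alpha\in(0,2]$.
- **(SD)** *Spectral decay.* $w_j\le c_\beta j^{-1/\beta}$, with $\beta\in(0,1]$.
- **(KE)** *Kernel embedding.* $\sum_jw_j^{\tau}\|\Phi_xz_j\|^2\le c_\tau$ for $\pi$-a.e. $x$, with $\tau\in[\beta,1]$ and $z_j=h_j/\sqrt{w_j}$.

To treat the regimes $\alpha\ge\tau$ and $\alpha<\tau$ together, put
$$m=\alpha\vee\tau,\qquad \gamma\asymp n^{-\frac1{m+\beta}},\qquad \varepsilon_n^\star=n^{-\frac{\alpha}{2(m+\beta)}}.\tag{1}$$
Constants, including those in $\lesssim$, depend only on $\mu$, the parameters of the assumptions, and the constants in (1).

**Theorem 1.** *Assume (BK), (RC), (SD), (KE) and (1). There is a constant $c$ such that, for every $\delta\in(0,1)$ and all large enough $n$, with probability at least $1-\delta$,*
$$\sqrt{\lambda^\star_{r+1}}\;\le\;\mathcal E(\widehat G^r)\;\le\;\Big(\widehat\sigma_{r+1}\wedge\sqrt{\lambda^\star_{r+1}}\Big)+\rho+c\,\varepsilon_n^\star\qquad\text{for all }r\in[n].\tag{2}$$

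*Proof sketch.* Define
$$M=W_\gamma^{-1/2}\widehat W_\gamma W_\gamma^{-1/2},\qquad B_\theta=M^{-\theta}W_\gamma^{-1/2}\widehat C\quad(0\le\theta\le1).\tag{3}$$
The operator $B_{1/2}$ has the singular values and right singular vectors of $\widehat B$, while $B_1$ is the whitened ridge estimator. One scalar inequality shows that both are close to $B$. Hence $B_1\widehat P_r$ approximates $B$ to within roughly $\widehat\sigma_{r+1}$, whether or not $\widehat P_r$ is close to a population projector. Appendix A gives the complete proof. $\square$

Theorem 2 of [1] is the upper bound in (2) for one rank with $\lambda_r^\star>\lambda_{r+1}^\star$, with $\rho=0$ and remainder $c\,\varepsilon_n^\star\ln\delta^{-1}$. Three points of its wording need comment.

1. *Density.* The printed hypothesis is density of $\mathcal H$ in $\mathcal L^2_\pi$, and its role is to set $\rho=0$ [1, Remark 2]. For this, density must be understood in the energy norm. The condition $\rho=0$ is necessary for the conclusion of [1], and does not follow from $\mathcal L^2_\pi$ density (Example 1).

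2. *Embedding.* In [1], (KE) is printed with $\mu z_j^2-z_jLz_j$ in place of $\|\Phi_xz_j\|^2$. These functions have the same mean. The proof of [1, Lemma 1] identifies them pointwise, so the form above is the one used there, and it is the one we assume. For $\alpha\ge1$ the distinction is immaterial: one may take $\tau=1$, and then (BK) implies (KE).

3. *Confidence.* For any fixed $\delta_0<1$, our remainder is at most a constant times $\varepsilon_n^\star\ln\delta^{-1}$, uniformly in $\delta\le\delta_0$. No constant in that form can be uniform as $\delta\to1$ (Example 2).

As in [1], the required sample size depends on $\delta$. The elementary proof gives a threshold polynomial in $1/\delta$. Appendix B.1 recovers a polylogarithmic threshold, with the logarithmic factor in the remainder.

## 5 Conclusion

The learning bound for reduced rank estimation of a generator follows from three estimates that concern ridge regression alone. The rank constraint adds only the next singular value to the bound. Separation of singular values matters for recovering a singular subspace, but not for the operator norm error.

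# Supplementary Material

Appendix A proves Theorem 1. Appendix B discusses the statement and is not used in the proof.

## A Learning bounds

We may assume $\gamma\le1$. For a compact operator $T$, recall that $\sigma_{r+1}(T)=\min_{\operatorname{rank}F\le r}\|T-F\|$. Consequently, singular values are 1-Lipschitz in operator norm and do not increase under multiplication by a contraction. The formula also gives the lower bound in (2).

### A.1 Main assumptions

**Lemma 1.** *The whitened features $\Xi_x=\Phi_xW_\gamma^{-1/2}$ satisfy $\mathbb E[\Xi_x^*\Xi_x]\preceq I$ and $\mathbb E\|\Xi_x\|_{\rm HS}^2\lesssim\gamma^{-\beta}$. Moreover, almost surely,*
$$\|\Xi_x\|_{\rm HS}^2\lesssim\gamma^{-\tau},\qquad\|\Xi_xB\|^2\lesssim\gamma^{\alpha-m}.$$

*Proof.* Since $\mathbb E\|\Phi_xh\|^2=\langle h,Wh\rangle$ and $\mathcal H$ is separable, $\Phi_x$ vanishes on $\ker W$ almost surely. As $\tau\le1$, (KE) shows that $F_x=\Phi_xW_\gamma^{(\tau-1)/2}$ satisfies
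$$\|F_x\|_{\rm HS}^2\le\sum_jw_j^{\tau-1}\|\Phi_xh_j\|^2\le c_\tau.$$
Now factor
$$\Xi_x=F_xW_\gamma^{-\tau/2},\qquad \Xi_xB=F_x\,W_\gamma^{(\alpha-\tau)/2}\,\big(W_\gamma^{-(1+\alpha)/2}C\big).$$
The operator in parentheses has norm at most $c_\alpha$ by (RC), and the spectrum of $W_\gamma$ lies in $[\mu\gamma,c_{\mathcal W}+\mu]$. This proves both almost sure bounds.

Next, $\mathbb E[\Xi_x^*\Xi_x]=WW_\gamma^{-1}\preceq I$. For $\beta<1$, (SD) bounds its trace:
$$\sum_j\frac{w_j}{w_j+\mu\gamma}\le\int_0^\infty\Big(1\wedge\frac{c_\beta u^{-1/\beta}}{\mu\gamma}\Big)du=\frac{(c_\beta/\mu)^\beta}{1-\beta}\,\gamma^{-\beta}.$$
For $\beta=1$, the trace is at most $c_{\mathcal W}/(\mu\gamma)$. $\square$

### A.2 Bounding the bias

**Proposition 1.** $\|A-ZW_\gamma^{-1}C\|\le\rho+c_\alpha(\mu\gamma)^{\alpha/2}$.

*Proof.* Put $D=A-ZW_\gamma^{-1}C$ and $t=\mu\gamma$. From $Z^*A=C$ we get $D^*Z=tCW_\gamma^{-1}$. For $g\in\mathcal H$, (RC) gives
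$$\|D^*Zg\|\le c_\alpha\|tW^{\alpha/2}W_\gamma^{-1}\|\,\|W^{1/2}g\|\le c_\alpha t^{\alpha/2}\|Zg\|_{\mathcal W},$$
because $t^{1-\alpha/2}w^{\alpha/2}\le t+w$ for $w\ge0$. Hence $\|P_{\mathcal H}D\|\le c_\alpha t^{\alpha/2}$. Finally, $\|(I-P_{\mathcal H})D\|=\rho$. $\square$

### A.3 Rank reduction

With the notation (3), set
$$\zeta=\|B_0-B\|+\|(M-I)B\|.$$

**Proposition 2.** *If $\|M-I\|\le1/2$, then for every $r$,*
$$\mathcal E(\widehat G^r)\le\|A-ZW_\gamma^{-1}C\|+\widehat\sigma_{r+1}+4\zeta,\qquad \widehat\sigma_{r+1}\le\sigma_{r+1}(B)+2\zeta\le\sqrt{\lambda_{r+1}^\star}+2\zeta.$$

*Proof.* For $u\ge1/2$ and $\theta\in[0,1]$ we have $u^{-\theta}\le2$ and $|u^{-\theta}-1|\le2|u-1|$. By functional calculus, $\|M^{-\theta}\|\le2$ and $\|(M^{-\theta}-I)v\|\le2\|(M-I)v\|$ for all $v$. Therefore
$$\|B_\theta-B\|=\|M^{-\theta}(B_0-B)+(M^{-\theta}-I)B\|\le2\zeta.\tag{4}$$

The operator $Q=ZW_\gamma^{-1/2}$ is a contraction. Using $M^{-1}=W_\gamma^{1/2}\widehat W_\gamma^{-1}W_\gamma^{1/2}$, the definitions give
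$$B_{1/2}^*B_{1/2}=\widehat B^*\widehat B,\qquad B=Q^*A,\qquad ZW_\gamma^{-1}C-Z\widehat G^r=Q(B-B_1\widehat P_r).$$
By the first identity,
$$\sigma_{r+1}(B_{1/2})=\widehat\sigma_{r+1}=\|B_{1/2}(I-\widehat P_r)\|.$$
Together with (4) and the second identity, this proves the bounds on $\widehat\sigma_{r+1}$. Moreover,
$$B-B_1\widehat P_r=B_{1/2}(I-\widehat P_r)+(B-B_{1/2})(I-\widehat P_r)+(B-B_1)\widehat P_r$$
has norm at most $\widehat\sigma_{r+1}+4\zeta$ by (4). The third identity now gives the error bound. $\square$

### A.4 Bounding the variance

**Lemma 2.** *Let $\Xi,\Psi\colon\mathcal H\to\mathbb R^{1+p}$ be random operators, possibly dependent. Suppose that $\mathbb E[\Xi^*\Xi]\preceq I$, that $\mathbb E\|\Xi\|_{\rm HS}^2\le N$, and that $\|\Xi\|^2\le n$ and $\|\Psi\|\le K$ almost surely. Let $T_1,\dots,T_n$ be independent copies of $T=\Xi^*\Psi$, and put $\Delta=\frac1n\sum_iT_i-\mathbb ET$. Then, for every $u>0$,*
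$$\mathbb P\Big\{\|\Delta\|^2>\frac{\|\mathbb E[T^*T]\|}{n}+u\Big\}\le\frac{6K^4N}{n^2u^2}.$$

*Proof.* Put $Y_i=T_i-\mathbb ET$, so that $\|Y_i\|^2\le4nK^2$. Let
$$U=\mathbb E[Y_1^*Y_1]\preceq\mathbb E[T^*T],\qquad V=\mathbb E[Y_1Y_1^*]\preceq\mathbb E[TT^*]\preceq K^2\,\mathbb E[\Xi^*\Xi].$$
Then $\|V\|\le K^2$ and $\operatorname{tr}V\le K^2N$. Expand
$$n^2\Delta^*\Delta-nU=\sum_i(Y_i^*Y_i-U)+\sum_{i<j}(Y_i^*Y_j+Y_j^*Y_i).$$
Each summand has mean zero in each of its variables when the others are fixed. For any two distinct summands, some variable occurs in only one of them. The summands are therefore orthogonal for $\mathbb E\langle\cdot,\cdot\rangle_{\rm HS}$. Since $\mathbb E\|Y_1^*Y_2\|_{\rm HS}^2=\operatorname{tr}(V^2)$,
$$\begin{aligned}\mathbb E\|n^2\Delta^*\Delta-nU\|_{\rm HS}^2&\le n\,\mathbb E\|Y_1^*Y_1\|_{\rm HS}^2+2n^2\,\mathbb E\|Y_1^*Y_2\|_{\rm HS}^2\\&\le4n^2K^2\operatorname{tr}V+2n^2\operatorname{tr}(V^2)\;\le\;6n^2K^4N.\end{aligned}$$
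As $\|\Delta\|^2\le\|U\|/n+\|\Delta^*\Delta-U/n\|_{\rm HS}$, Markov's inequality concludes the proof. $\square$

### A.5 Proof of Theorem 1

By (1), $1/n\asymp\gamma^{m+\beta}$ and $\varepsilon_n^\star\asymp\gamma^{\alpha/2}$. In particular, $\gamma^{-\tau}/n\lesssim\gamma^\beta\to0$. For large $n$, Lemma 1 thus allows us to apply Lemma 2 with $\Xi=\Xi_x$, with $N\asymp\gamma^{-\beta}$, and with each of the following choices.

| $\Psi$ | $\Delta$ | order of $K^2$ |
|---|---|---|
| $\Xi_x$ | $M-I$ | $\gamma^{-\tau}$ |
| $\Xi_xB$ | $(M-I)B$ | $\gamma^{\alpha-m}$ |
| $\mu^{-1}J\Phi_x$ | $B_0-B$ | $\gamma^{\alpha-m}$ |

The last row uses (BK) and $\gamma^{\alpha-m}\ge1$.

In the first row, $\mathbb E[T^*T]\preceq K^2I$ and $K^2/n\lesssim\gamma^\beta$. Take $u=1/8$. Once $K^2/n\le1/8$, we get
$$\mathbb P\{\|M-I\|>1/2\}\lesssim N\gamma^{2\beta}\lesssim\gamma^\beta.$$

In the other two rows, $\|\mathbb E[T^*T]\|\le K^2N$. Take $u=K^2N/n\asymp\gamma^\alpha$ to get
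$$\mathbb P\{\|\Delta\|^2>2u\}\le6/N\lesssim\gamma^\beta.$$

So $\|M-I\|\le1/2$ and $\zeta\lesssim\varepsilon_n^\star$ outside an event of probability $O(\gamma^\beta)$, which is below $\delta$ for large $n$. This event does not involve $r$. Propositions 1 and 2 now give (2). $\square$

## B Discussion of the learning rates

### B.1 Exponential confidence

One may replace Lemma 2 by two standard inequalities. In both, $Y_1,\dots,Y_n$ are i.i.d. and centered, $\bar Y$ is their average, the implied constant is absolute, and the conclusion holds with probability at least $1-\delta$.

- If the $Y_i$ lie in a separable Hilbert space and $\|Y_i\|\le b$, then $\|\bar Y\|\lesssim\big(b/n+\sqrt{\mathbb E\|Y_1\|^2/n}\big)\ln(2/\delta)$ [5, Proposition 2].
- If the $Y_i$ are self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le b$ and $\mathbb EY_1^2\preceq V$ for a trace class $V$, then $\|\bar Y\|\lesssim b\ell/n+\sqrt{\|V\|\ell/n}$, where $\ell=\ln\frac{2\operatorname{tr}V}{\delta\|V\|}$ [10; see also the appendix of 6].

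Take $n$ large enough, independently of $\delta$, that $\|\Xi_x\|_{\rm HS}^2\le n$, $N\ge1$ and $\mu\gamma\le\|W\|$. In the last two rows of the table, $\|T\|_{\rm HS}\le K\sqrt n$ and $\mathbb E\|T\|_{\rm HS}^2\le K^2N$. The first inequality, at level $\delta/3$, gives $\zeta\lesssim\varepsilon_n^\star\ln(6/\delta)$.

In the first row, apply the second inequality with $b=K^2$ and $V=K^2WW_\gamma^{-1}$, for which $\operatorname{tr}V/\|V\|\le2N$. It gives $\|M-I\|\le1/2$ as soon as $n\gamma^\tau\ge c\ln(12N/\delta)$. Under this condition, (2) therefore holds with probability at least $1-\delta$ and remainder $c\,\varepsilon_n^\star\ln(6/\delta)$.

### B.2 Density and confidence level

Every $G$ satisfies $\mathcal E(G)\ge\rho$. Letting $n\to\infty$ in the conclusion of [1] thus forces $\rho^2\le\lambda_{r+1}^\star$ at every rank with a gap. Since $\lambda_j^\star\to0$, it forces $\rho=0$.

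Both examples below use $L=d^2/dx^2$ on the circle and $\mu=1$. Write $H^q$ for the Sobolev space with Fourier weights $(1+j^2)^q$, so that $\mathcal W=H^1$.

**Example 1.** The space $\mathcal H=\{h\in H^3:h(0)=0\}$ is dense in $\mathcal L^2_\pi$, but its closure in $\mathcal W$ is $\mathcal W_0=\{f\in H^1:f(0)=0\}$. Since $R(1-\cos x)=1-\frac12\cos x\notin\mathcal W_0$, we have $\rho>0$.

Nevertheless, (BK) holds, and hence so do (SD) and (KE) with $\beta=\tau=1$. To check (RC), note that $P_{\mathcal H}f=f-f(0)g/g(0)$, where $g=\sum_{j\in\mathbb Z}(1+j^2)^{-1}e^{ijx}\in H^{5/4}$. Thus $P_{\mathcal H}A$ maps $\mathcal H$ boundedly into the interpolation space
$$H^{5/4}\cap\mathcal W_0=[\mathcal W_0,\mathcal H]_{1/8}=\operatorname{Im}(ZZ^*)^{1/16}.$$
The first equality holds because $f\mapsto f-f(0)$ is a bounded projection on both $H^1$ and $H^3$. Hence $C=Z^*(ZZ^*)^{1/16}F$ with $F$ bounded, which gives (RC) with $\alpha=1/8$.

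**Example 2.** For $\mathcal H=H^3$, the operators $C$, $W$ and $A^*A$ are diagonal, with entries $(1+j^2)^{-3}$, $(1+j^2)^{-2}$ and $(1+j^2)^{-4}$. The assumptions hold with $\alpha=2$, $\beta=\tau=1$ and $\rho=0$. Take $r=1$ and $\gamma=\varepsilon_n^\star=n^{-1/3}$. Then
$$\sqrt{\lambda_2^\star}=\tfrac14,\qquad\sigma_2(B)=\tfrac14(1+4\gamma)^{-1/2}=\tfrac14-\tfrac\gamma2+O(\gamma^2).$$
Here Section A.5 applies with $N\asymp\gamma^{-1/4}$, and gives $\|M-I\|\le1/2$ and $\zeta\lesssim\gamma^{11/8}$ with probability tending to one. On that event, Proposition 2 and the lower bound in (2) yield $\mathcal E(\widehat G^1)-\widehat\sigma_2\ge\varepsilon_n^\star/4$ for large $n$. A remainder $c\,\varepsilon_n^\star\ln\delta^{-1}$ therefore requires $c\ln\delta^{-1}\ge1/4$.
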